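\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A mass-based multigrid V-cycle that attains its smoothing factor\\ for the two-dimensional Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He showed that mass-based distributive relaxation and mass-based Braess-Sarazin relaxation have smoothing factor $\frac13$ for the marker-and-cell discretization of the Stokes equations on uniform two-dimensional grids. We prove that a complete multigrid cycle attains this number. We use rediscretized coarse operators, with 6-point interpolation and 12-point restriction for the velocity. For periodic or free-slip boundary conditions, the V-cycle with one sweep of either scheme per level has spectral radius exactly $\frac13$, for every number of levels. With $\nu$ sweeps the spectral radius is at most $\frac1{2\nu+1}$. We then treat no-slip conditions on any fixed polygon made of grid cells, with re-entrant corners and holes allowed, by embedding it in a square of $N$ cells. For every $\delta>0$, the one-sweep distributive cycle, supplemented by a boundary correction and by extra sweeps on coarse grids, converges at the rate $\frac13+\delta$ in the energy norm with a mesh-independent constant. The supplements add at most $\delta N+o(N)$ operations to a cycle on the square.
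\end{abstract}

\section{Introduction}\label{sec:intro}

Multigrid methods for the Stokes equations are usually designed by local Fourier analysis (LFA) \cite{TOS}. One computes the smoothing factor of a relaxation scheme and expects each sweep in a cycle to reduce the error by about that factor. For the marker-and-cell (MAC) discretization, such an analysis of distributive \cite{BD}, Braess-Sarazin \cite{BS} and Uzawa relaxation is given in \cite{HM}. Building on \cite{GH}, He \cite{He} replaced the Jacobi step in these schemes by a multiplication with the bilinear mass matrix $Q$. This lowers the smoothing factor of the first two, called $Q$-DR and $Q$-BSR, from $\frac35$ to $\frac13$. However, a smoothing factor takes no account of the coarse grids or of the boundary, and it can be misleading. In the periodic experiments of \cite{He}, the one-sweep $Q$-DR V-cycle has a measured factor of $0.324$, while the two-sweep Uzawa V-cycle reaches $0.932$ against a predicted $0.333$.

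The existing theory does not decide whether the predicted rate is attained. Results based on smoothing and approximation properties \cite{Wittum,BS,JRWZ} concern W-cycles with sufficiently many sweeps, and leave out the V-cycle \cite{JLWZ}. Uniform convergence of V-cycles or variable V-cycles is known for smoothers that solve local Stokes problems \cite{Chen,KM}, with unspecified rates. Two-grid and three-grid Fourier analyses \cite{NW,HM,WO} involve a fixed number of levels. Fourier bounds for the whole V-cycle are available for positive definite problems with Galerkin coarse operators \cite{NN}. With rediscretization, even a scalar cell-centered V-cycle can diverge while the W-cycle converges \cite{Wong}. Concerning boundaries, Brandt \cite{Brandt} showed that two-level LFA predictions can be realized by adding a negligible amount of work near the boundary.

In this work, we prove the following for the MAC scheme on uniform two-dimensional grids, with rediscretized coarse operators and the grid transfers of Section \ref{sec:cycles}.
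\begin{enumerate}
\item With periodic or free-slip conditions, the V-cycle with one sweep of $Q$-DR or exact $Q$-BSR has spectral radius \emph{exactly} $\frac13$, for every number of levels (Theorem \ref{thm:exact}). For periodic $Q$-DR, the whole spectrum is that of two scalar cycles, one of which is the standard Poisson V-cycle.
\item With no-slip conditions on a fixed polygon made of grid cells, the one-sweep $Q$-DR cycle can be supplemented so that $j$ cycles reduce the error by $C(\frac13+\delta)^j$, with $C$ independent of the mesh size. One cycle costs at most $\delta N+o(N)$ operations more than a plain V-cycle on an enclosing square with $N$ cells (Theorem \ref{thm:noslip}). No elliptic regularity is assumed, and the coarse grids need not resolve the polygon.
\end{enumerate}
To our knowledge, no Stokes V-cycle with local relaxation has previously been proved to converge at its smoothing rate. Our velocity restriction has 12 points, whereas the experiments in \cite{He} use 6 points. The proofs need this change. They do not cover Uzawa or inexact Braess-Sarazin relaxation.

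Three observations lead to these results. First, both of our velocity transfers commute with the divergence, and this makes the entire cycle block triangular. Second, a Fourier multiplier turns each nonsymmetric diagonal block, in the limit, into a cycle that applies half of the smoothing on each side of the coarse-grid correction. An induction of the type used by McCormick \cite{McC} and by Bramble, Pasciak and Xu \cite{BPX} then applies, and for the mass stencil it gives the sharp constant. Third, scalar mass-based relaxation annihilates the frequencies $(\pi,0)$ and $(0,\pi)$. As a result, the flow generated by a boundary force can be computed accurately with extra sweeps near the boundary only. We combine this with the capacitance matrix method \cite{BDGG}, exploiting sparsity in the spirit of \cite{Banegas}.

The paper is organized as follows. Section \ref{sec:disc} describes the discretization and the multigrid components. Section \ref{sec:LFA} contains the Fourier analysis for an arbitrary number of levels. Section \ref{sec:noslip} treats no-slip conditions and the computational cost. Conclusions are given in Section \ref{sec:concl}.

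\section{Discretization and relaxation schemes}\label{sec:disc}

We consider $-\triangle\bu+\nabla p=\boldsymbol f$, $-\nabla\cdot\bu=g$ on the unit square. The grids have mesh sizes $h_k=2^{-k}/n_0$, $k=0,\dots,J$, where $n_0\ge2$ is fixed and $J\ge1$. We put $n=1/h_J$ and $N=n^2$, and omit the level index when possible. In the MAC scheme, pressures are located at cell centers and normal velocities at edge midpoints. All inner products are Euclidean ones multiplied by $h^2$. The discrete system is
\begin{equation}\label{eq:system}
\cL x=\begin{pmatrix}A&B^*\\B&0\end{pmatrix}\begin{pmatrix}\bu\\p\end{pmatrix}=b,
\end{equation}
where $B$ is minus the discrete divergence, and $A$ denotes the five-point approximation of $-\triangle$ at any of the grid locations. Let $\rot\bu=\partial_2u_1-\partial_1u_2$, computed at the vertices by central differences. On velocities, $A=B^*B+\rot^*\rot$. Moreover $BB^*=A$, $\rot\rot^*=A$ and $\rot B^*=0$.

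Until Section \ref{sec:noslip}, the boundary conditions are periodic or free-slip. In the periodic case, all components have zero mean, so that $\cL$ is invertible. The free-slip problem is the periodic problem of period $2$, restricted to fields in which $u_i$ is odd in $x_i$ and even in the other variable, and $p$ is even in both. All operators below preserve this subspace, and none of our estimates depends on the period. It therefore suffices to prove upper bounds in the periodic case.

We describe $x=(\bu,p)$ by the three scalar functions
\begin{equation}\label{eq:variables}
w=p+B\bu,\qquad d=B\bu,\qquad \zeta=\rot\bu ,
\end{equation}
and set $\|x\|_*^2=\|w\|^2+\|d\|^2+\|\zeta\|^2$. Since $\|\bu\|_A^2=\|d\|^2+\|\zeta\|^2$, this is equivalent to the energy norm $(\|\bu\|_A^2+\|p\|^2)^{1/2}$, with absolute constants.

\subsection{Relaxation schemes}

Both schemes are taken from \cite{He}, with the optimal damping found there. They use the stencil
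\[
Q=\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix}.
\]
Given the residual $(r_u,r_p)=b-\cL x$, a sweep adds $\frac34(\delta\bu,\delta p)$ to $x$.

{\bf Mass-based distributive relaxation ($Q$-DR)}: The update is
\[
\delta\hat p=Q(r_p-BQr_u),\qquad \delta\bu=Qr_u+B^*\delta\hat p,\qquad \delta p=-A\,\delta\hat p .
\]

{\bf Mass-based Braess-Sarazin relaxation ($Q$-BSR)}: The update solves
\[
Q^{-1}\delta\bu+B^*\delta p=r_u,\qquad B\,\delta\bu=r_p .
\]
The error-propagation operators are denoted by $\cS_D$ and $\cS_B$.

\subsection{Grid transfers and cycles}\label{sec:cycles}

The interpolation $P$ is that of \cite{He}. It is piecewise constant for $p$. For $u_i$, it is linear in $x_i$ and piecewise constant in the other variable (6 points). The restriction $R$ averages the continuity residual over four cells. For the $i$th momentum residual, it has weights $\frac14[1\ 2\ 1]$ in the direction $x_i$ and $\frac18[1\ 3\ 3\ 1]$ in the other direction (12 points), so it is the adjoint of bilinear interpolation. These are standard transfers for the MAC scheme, see \cite{NW}. On every level, $\cL_k$ is the MAC operator.

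With $\Pi_k=\cL_{k-1}^{-1}R_k\cL_k$, the error-propagation operator of the V$(\nu_1,\nu_2)$-cycle is
\begin{equation}\label{eq:cycle}
E_0=0,\qquad E_k=\cS_k^{\nu_2}\big(I-P_k(I-E_{k-1})\Pi_k\big)\cS_k^{\nu_1}.
\end{equation}
We write $\nu=\nu_1+\nu_2\ge1$, and $\rho(\cdot)$ for the spectral radius.

\section{Multilevel Fourier analysis}\label{sec:LFA}

We use the modes $e^{i\bt\cdot\boldsymbol x/h}$, evaluated at the location of each unknown. Let
\[
\sigma_i=\sin\tfrac{\theta_i}2,\quad c_i=\cos\tfrac{\theta_i}2,\quad a_i=\sigma_i^2,\quad \bar a_i=1-a_i,\quad m=a_1+a_2,\quad \hat m=a_1\bar a_1+a_2\bar a_2 .
\]
The symbols of $\frac34QA$ and $I-\frac34QA$ are
\[
t=\tfrac13m(3-2a_1)(3-2a_2),\qquad s=1-t .
\]
We also set $\kappa=c_1c_2$ and, for $\hat m\ne0$,
\[
q=\frac{\kappa^2m}{\hat m},\qquad y=\frac{\kappa\sigma_1\sigma_2(a_1-a_2)}{\hat m},\qquad\text{so that}\quad |y|\le\tfrac12|a_1-a_2| .
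\]

A low frequency $\bt\in[-\frac\pi2,\frac\pi2)^2$ generates the \emph{family} $\bt+\pi\alpha$, $\alpha\in\{00,10,01,11\}$. A subscript $\alpha$ denotes evaluation at $\bt+\pi\alpha$, and we abbreviate $00$ to $0$. Adding $\pi$ to $\theta_i$ exchanges $a_i$ and $\bar a_i$, and leaves $\hat m$ unchanged.

On the coarse grid, the four modes of a family agree up to sign. Thus $P$ maps a coarse mode to its family through blocks $\widetilde P_\alpha\Sigma_\alpha$, and $\Pi$ maps the family back through blocks $\Sigma_\alpha\widetilde\Pi_\alpha$. Here a tilde denotes the symbol, and $\Sigma_\alpha$ is a diagonal matrix of signs with $\Sigma_0=I$. The family of $\bt=0$ consists of three high frequencies, which $R$ annihilates, and has no coarse mode. There we take the transfers to be zero. The operator inequalities below are immediate on this family, and we assume $\bt\ne0$ in their proofs.

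\subsection{Triangular symbols}

\begin{lemma}\label{lem:symbols}
In the variables $(w,d,\zeta)$,
\[
\widetilde P=\begin{pmatrix}\kappa&0&0\\0&\kappa&0\\0&y&q\end{pmatrix},\qquad
\widetilde\Pi=\begin{pmatrix}\kappa q&0&0\\0&\kappa&0\\-\kappa y&0&\kappa^2\end{pmatrix},
\]
\[
\widetilde\cS_D=\begin{pmatrix}s&0&0\\-t(1-\frac43t)&s&0\\0&0&s\end{pmatrix},\qquad
\widetilde\cS_B=\begin{pmatrix}\frac14&\frac9{16t}-\frac34&0\\0&\frac14&0\\0&0&s\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
Put $\xi=(\sigma_1,\sigma_2)$ and $\Xi=(\sigma_1c_1,\sigma_2c_2)$, and write $(v_1,v_2)^\perp=(-v_2,v_1)$. Up to the common factor $-2i/h$, the symbols of $B$ and $\rot$ are $\xi$ and $\xi^\perp$ on the fine grid, and $\Xi$ and $\Xi^\perp$ on the coarse grid. We drop this factor, since it cancels. Note that $|\xi|^2=m$ and $|\Xi|^2=\hat m$.

A coarse velocity equals $(\Xi d+\Xi^\perp\zeta)/\hat m$. Interpolation multiplies it by $\kappa\diag(c_1,c_2)$, and multiplies the pressure by $\kappa$. The products of the interpolated velocity with $\xi$ and $\xi^\perp$ are $\kappa d$ and $yd+q\zeta$. This gives $\widetilde P$.

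Next, $\cL x=(B^*w+\rot^*\zeta,\,d)$. Restriction multiplies $\xi w+\xi^\perp\zeta$ by $\kappa^2\diag(c_2,c_1)$, and $d$ by $\kappa$. The products of the restricted vector with $\Xi/\hat m$ and $\Xi^\perp/\hat m$ are $\kappa qw$ and $-\kappa yw+\kappa^2\zeta$. This gives $\widetilde\Pi$.

The residual of an error $(w,d,\zeta)$ satisfies $Br_u=Aw$, $\rot r_u=A\zeta$ and $r_p=d$. For both schemes, it follows that $\delta\zeta=QA\zeta$. For $Q$-DR we obtain $\delta w=QAw$ and $\delta d=QAd+QA(I-QA)w$. For $Q$-BSR we obtain $\delta d=d$ and $\delta w=w+d-(QA)^{-1}d$.
\end{proof}

For $Q$-DR, all factors in \eqref{eq:cycle} are therefore block lower triangular. The diagonal blocks of $E_k$ are the \emph{scalar cycles}
\begin{equation}\label{eq:scalar}
F_k=s^{\nu_2}\big(I-\phi(I-F_{k-1})\psi\big)s^{\nu_1},\qquad
(\phi,\psi)=(\kappa,\kappa q),\quad(\kappa,\kappa),\quad(q,\kappa^2).
\end{equation}
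Here operators are named by their symbols: on each family, $s$ is diagonal, $\phi$ is a column and $\psi$ is a row. For $Q$-BSR, the cycle is block lower triangular in the order $(d,w,\zeta)$. Its diagonal blocks are again \eqref{eq:scalar}, with $s$ replaced by $\frac14$ for $w$ and $d$.

We call the product $\varrho_\alpha=\phi_\alpha\psi_\alpha$ the \emph{weight} of a scalar cycle. The signs $\Sigma_\alpha$ cancel in it, so $\varrho=\kappa^2$ or $\varrho=\kappa^2q$.

\subsection{An inequality for the mass stencil}

The first statement of the next lemma contains the smoothing factor of \cite{GH,He}. We include its short proof.

\begin{lemma}\label{lem:elementary}
Let $\bt\neq0$ be a low frequency, and let $m=m_0\in(0,1]$.
\begin{enumerate}
\item[(i)] $s\ge-\frac13$ at all frequencies, and $|s_\alpha|\le\frac13$ for $\alpha\ne0$.
\item[(ii)] $s_0\le(1-m)(1-2m)$. In particular, $s_0>\frac13$ implies $m<\frac13$.
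\item[(iii)] $|s_{10}|\le m$ and $|s_{01}|\le m$.
\item[(iv)] $\sum_\alpha\kappa_\alpha^2=1$, \ $1-\kappa_0^2\le m$, \ $q_0+q_{11}=q_{10}+q_{01}=1$, and $q_{11}\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $2m$, $3-2a_1$, $3-2a_2$ have sum $6$, so their product $6t$ is at most $8$. The function $t$ is concave in each $a_i$. Its minimum over $[\frac12,1]\times[0,1]$ is therefore attained at a corner, and equals $\frac23$. By symmetry, (i) follows. Statement (ii) follows from $t=3m-2m^2+\frac43ma_1a_2$.

For (iii), we expand
\[
-s_{10}=a_1(1-2a_1)+\tfrac13a_2(1-2a_2)+\tfrac43a_1a_2(1+a_1-a_2).
\]
Since $0\le a_i\le\frac12$, all three terms are nonnegative, and the last is at most $2a_1a_2\le2a_1^2+\frac23a_2^2$. Hence $0\le-s_{10}\le a_1+\frac13a_2$. The case $01$ is symmetric.

The first two claims in (iv) follow from $\kappa^2=\bar a_1\bar a_2$. The identity
\[
\bar a_1\bar a_2(a_1+a_2)+a_1a_2(\bar a_1+\bar a_2)=\hat m
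\]
gives $q_0+q_{11}=1$. Exchanging $a_1$ and $\bar a_1$ gives $q_{10}+q_{01}=1$. Finally, $q_{11}\le2a_1a_2/\hat m\le m$, because $a_1a_2\le m^2/4$ and $\hat m\ge m/2$.
\end{proof}

In particular, $0\le q\le1$, and $\sum_\alpha\varrho_\alpha\le1$ for both weights.

\begin{lemma}\label{lem:key}
Let $\varrho=\kappa^2$ or $\varrho=\kappa^2q$, and let $v_\alpha=\sqrt{\varrho_\alpha}$. If $g\in\mathbb C^4$ satisfies $g_\alpha=0$ whenever $s_\alpha=0$, then
\begin{equation}\label{eq:key}
2\big(|g|^2-|v^*g|^2\big)\le\sum_{\alpha:\,s_\alpha\neq0}\big(|s_\alpha|^{-1}-1\big)|g_\alpha|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We omit the indices with $s_\alpha=0$ and put $\beta_\alpha=|s_\alpha|^{-1}-3$. The claim is that
\[
\sum_\alpha\beta_\alpha|g_\alpha|^2+2|v^*g|^2\ge0 .
\]
If $s_0\le\frac13$, then all $\beta_\alpha$ are nonnegative. So let $s_0>\frac13$, and hence $0<m<\frac13$.

We have $3s_{11}=3-(2-m)(1+2m+4a_1a_2)$. The product on the right lies between $2+3m-2m^2$ and $2+3m-m^3$, so $0<3s_{11}\le1-2m$. Together with Lemma \ref{lem:elementary}(iii), this gives
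\[
\beta_{11}\ge6m,\qquad \beta_{10},\ \beta_{01}\ge\frac{1-3m}m .
\]
Since $\varrho_{10}+\varrho_{01}\le m$, we obtain
\[
\mathcal R:=\sum_{\alpha\ne0}\frac{\varrho_\alpha}{\beta_\alpha}\le\frac{m^2}{1-3m}+\frac{\varrho_{11}}{6m}.
\]
The Cauchy-Schwarz inequality, applied to $v_0g_0=v^*g-\sum_{\alpha\ne0}v_\alpha g_\alpha$, yields
\[
\varrho_0|g_0|^2\le\big(\tfrac12+\mathcal R\big)\Big(2|v^*g|^2+\sum_{\alpha\ne0}\beta_\alpha|g_\alpha|^2\Big).
\]
It is therefore enough to show that $2\varrho_0\ge(1+2\mathcal R)(3-s_0^{-1})$, that is,
\begin{equation}\label{eq:reduced}
s_0^{-1}-1-2(1-\varrho_0)\ge2\mathcal R\,(3-s_0^{-1}).
\end{equation}

By Lemma \ref{lem:elementary}(ii) and the geometric series, $s_0^{-1}\ge1+3m+7m^2$. Also $s_0^{-1}\ge9m$, because $m(1-m)(1-2m)\le\sqrt3/18<\frac19$ on $[0,\frac13]$. Hence $3-s_0^{-1}\le\min\{2,\,3(1-3m)\}$, and the right side of \eqref{eq:reduced} is at most $6m^2+2\varrho_{11}/(3m)$. It remains to check that
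\begin{equation}\label{eq:final}
2(1-\varrho_0)+\frac{2\varrho_{11}}{3m}\le3m+m^2 .
\end{equation}
For $\varrho=\kappa^2$, we have $1-\varrho_0\le m$ and $\varrho_{11}=a_1a_2\le m^2/4$. The left side of \eqref{eq:final} is then at most $\frac{13}6m$. For $\varrho=\kappa^2q$, we have $\varrho_{11}\le m^3/4$ and
\[
1-\varrho_0=1-\kappa_0^2+\kappa_0^2q_{11}\le m+q_0\frac{a_1a_2(\bar a_1+\bar a_2)}m\le\frac32m .
\]
The left side of \eqref{eq:final} is then at most $3m+m^2/6$.
\end{proof}

\subsection{The convergence factor of the V-cycle}

The cycles \eqref{eq:scalar} are not symmetric in general. The next lemma removes the imbalance between their descending and ascending halves. This is possible because every fine frequency has only one coarse frequency below it, so a scaling can be chosen level by level.

\begin{lemma}\label{lem:balance}
Let $z=\frac1{2\nu+1}$ and $1\le\ell\le J$. Let $F_k$ satisfy \eqref{eq:scalar} for $J-\ell<k\le J$, where $F_{J-\ell}$ is any operator with $\|F_{J-\ell}\|\le z$.
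\begin{enumerate}
\item[(a)] For $0<\delta\le\frac12$, there is a Fourier multiplier $G$ with $\|GF_JG^{-1}\|\le z+\delta$, where $\|G\|$ and $\|G^{-1}\|$ are bounded in terms of $\ell$ and $\delta$ only. The same holds if $s$ is replaced by $\frac14$.
\item[(b)] If $\ell=J$ and $F_0=0$, then the characteristic polynomial of $F_J$ is determined by the grids and the functions $s^\nu$ and $\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F_k=s^\nu-U(I-F_{k-1})D$, with $U=s^{\nu_2}\phi$ and $D=\psi s^{\nu_1}$. The entries $U_\alpha$ and $D_\alpha$ lie in $[-1,1]$, and $U_\alpha D_\alpha=s_\alpha^\nu\varrho_\alpha$. Let $v$ be the coarse-to-fine operator with entries $\sqrt{\varrho_\alpha}$, so that $\|v\|\le1$. Define
\[
U^\circ=|s|^{\nu/2}v,\qquad D^\circ=v^*|s|^{\nu/2}\sgn(s^\nu),
\]
\[
\Phi(X)=s^\nu-U^\circ(I-X)D^\circ=|s|^{\nu/2}\big(I-vv^*+vXv^*\big)|s|^{\nu/2}\sgn(s^\nu).
\]

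We first show that $\|X\|\le z$ implies $\|\Phi(X)\|\le z$. Since $I-vv^*\ge0$, the Cauchy-Schwarz inequality gives
\[
\big|\big((I-vv^*+vXv^*)f,g\big)\big|\le\mathcal H(f)^{1/2}\mathcal H(g)^{1/2},
\]
where
\[
\mathcal H(g)=\|g\|^2-(1-z)\|v^*g\|^2=z\Big(\|g\|^2+2\nu\big(\|g\|^2-\|v^*g\|^2\big)\Big).
\]
By Lemma \ref{lem:key} and the inequality $1+\nu(|s|^{-1}-1)\le|s|^{-\nu}$, we have $\mathcal H(|s|^{\nu/2}g)\le z\|g\|^2$. This proves the claim. The argument also applies to $s\equiv\frac14$, for which \eqref{eq:key} is trivial. Since $\|U^\circ\|,\|D^\circ\|\le1$, it follows that $\|X\|\le z+\delta'$ implies $\|\Phi(X)\|\le z+\delta'$ for all $\delta'\ge0$.

For $0<\varepsilon\le1$, let
\[
\gamma_\alpha=\pm\left(\frac{|D_\alpha|+\varepsilon^2}{|U_\alpha|+\varepsilon^2}\right)^{1/2},
\]
with the sign chosen so that $\gamma_\alpha U_\alpha\ge0$. Then $|\gamma_\alpha|^{\pm1}\le\sqrt2/\varepsilon$. The number
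\[
\big((|U_\alpha|+\varepsilon^2)(|D_\alpha|+\varepsilon^2)\big)^{1/2}
=|\gamma_\alpha U_\alpha|+\varepsilon^2|\gamma_\alpha|
=|D_\alpha/\gamma_\alpha|+\varepsilon^2/|\gamma_\alpha|
\]
exceeds $|U_\alpha D_\alpha|^{1/2}$ by at most $\sqrt3\,\varepsilon$. Consequently,
\begin{equation}\label{eq:close}
|\gamma_\alpha U_\alpha-U^\circ_\alpha|\le2\varepsilon,\qquad|D_\alpha/\gamma_\alpha-D^\circ_\alpha|\le2\varepsilon .
\end{equation}

Set $G_{J-\ell}=I$ and $G_k(\bt+\pi\alpha)=\gamma_\alpha G_{k-1}(2\bt)$, with $G_k=1$ on the family of $\bt=0$. Then $\widehat F_k=G_kF_kG_k^{-1}$ satisfies
\[
\widehat F_k=s^\nu-(\gamma U)(I-\widehat F_{k-1})(D\gamma^{-1}).
\]
If $\|\widehat F_{k-1}\|\le1$, then \eqref{eq:close} gives
\[
\|\widehat F_k-\Phi(\widehat F_{k-1})\|\le2\big((1+4\varepsilon)^2-1\big)\le48\varepsilon .
\]
Taking $\varepsilon=\delta/(48\ell)$ proves (a) by induction, with $\|G_J^{\pm1}\|\le(\sqrt2/\varepsilon)^\ell$.

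For (b), let $\varepsilon\to0$. The matrices $\widehat F_J$ are all similar to $F_J$. They converge to $\Phi(\cdots\Phi(0)\cdots)$, which involves only $s^\nu$ and $\varrho$.
\end{proof}

Let $F^{\triangle}$ be the V-cycle for the vertex-centered five-point Poisson equation, with relaxation $I-\frac34QA$, bilinear interpolation, full weighting and rediscretization. Let $F^{\rm av}$ be the cycle \eqref{eq:scalar} with $(\phi,\psi)=(\kappa,\kappa)$, whose transfers are piecewise constant interpolation and cell averaging.

\begin{theorem}\label{thm:exact}
Consider the V$(\nu_1,\nu_2)$-cycle of Section \ref{sec:cycles}, with $Q$-DR or $Q$-BSR, and with periodic or free-slip boundary conditions. For every $J\ge1$,
\[
3^{-\nu}\le\rho(E_J)\le\frac1{2\nu+1}.
\]
In particular, $\rho(E_J)=\frac13$ for $\nu=1$. For $Q$-DR with periodic conditions,
\begin{equation}\label{eq:charpoly}
\det(\lambda I-E_J)=\det(\lambda I-F_J^{\triangle})^2\,\det(\lambda I-F_J^{\rm av}),
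\end{equation}
and this polynomial depends on $\nu_1$ and $\nu_2$ only through their sum.
\end{theorem}

\begin{proof}
The spectrum of $E_J$ is the union of the spectra of its three diagonal blocks. Lemma \ref{lem:balance}(a), with $\ell=J$ and $\delta\to0$, gives the upper bound.

For the lower bound, take an error with $w=d=0$. By Lemma \ref{lem:symbols}, both relaxations multiply $\zeta$ by $s$, and $\Pi$ applies full weighting to $\zeta$. In the periodic case, choose the mode $(\pi,\pi)$, for which $s=\frac13$. In the free-slip case, choose $\zeta=\sin\frac{\pi x_1}{2h}\sin\frac{\pi x_2}{2h}$, for which $s=-\frac13$. Full weighting annihilates both. Hence they are eigenvectors of $E_J$, with eigenvalues of modulus $3^{-\nu}$.

Bilinear interpolation and full weighting have symbol $\kappa^2$, and the ratio of the fine and coarse Laplacian symbols is $m/\hat m$. The third block in \eqref{eq:scalar} is therefore $AF^\triangle A^{-1}$. The first block has the same weight $\kappa^2q$, and the second is $F^{\rm av}$. Lemma \ref{lem:balance}(b) completes the proof.
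\end{proof}

\begin{remark}
The proof of \eqref{eq:charpoly} uses only the triangular structure and the limit $\varepsilon\to0$. It remains valid when $Q$ is replaced by any real stencil that is even in each variable, such as the Jacobi stencil of \cite{HM}. In contrast, the restriction matters. With the 6-point restriction used in \cite{He}, the entry $y$ appears in position $(1,3)$ of $\widetilde\Pi$, and the $Q$-DR cycle is no longer triangular in these variables.
\end{remark}

\begin{remark}
The order $1/\nu$ of the upper bound cannot be improved. For even $\nu$, the map $\Phi$ is monotone on symmetric operators and $\Phi(0)\ge0$. In the periodic case, it follows that $\rho(E_J)\ge s_0^\nu(1-\kappa_0^2q_0)$ at every low frequency of the finest grid. Once the grid contains a frequency with $m$ of order $1/\nu$, this is at least a constant times $1/\nu$. So the prediction $3^{-\nu}$ must fail for large $\nu$.
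\end{remark}

\subsection{Mesh-independent norm estimates}

Theorem \ref{thm:exact} concerns the spectral radius of a nonnormal operator. To treat boundaries, we need estimates in the norm $\|\cdot\|_*$. From now on the relaxation is $Q$-DR, and $\cS=\cS_D$. The next proof uses an additive expansion of the V-cycle, as in \cite{Brenner}. The important point is that a single post-sweep is enough.

\begin{lemma}\label{lem:many}
There are absolute constants $C$ and $K_0$ such that, for $K\ge K_0$ and every $J$, the error-propagation operator of the V$(K,1)$-cycle satisfies $\|E_J^{(K)}\|_*\le CK^{-1/2}\le\frac13$.
\end{lemma}

\begin{proof}
Let $\mathcal U=\cS P$. On a family, with $m=m_0$, the $3\times3$ blocks satisfy
\begin{equation}\label{eq:orders}
\cS_0,\ \mathcal U_0,\ \Pi_0=I+O(m),\qquad
\cS_\alpha=O(1),\quad \mathcal U_\alpha,\ \Pi_\alpha=O(\sqrt m)\quad(\alpha\ne0),
\end{equation}
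where the subscripts refer to members of the family. To see this, use Lemmas \ref{lem:symbols} and \ref{lem:elementary}. For $\alpha=0$, the numbers $t_0$, $y_0$, $1-\kappa_0$ and $1-q_0$ are $O(m)$. For $\alpha\ne0$, all entries of $\Pi_\alpha$ and the first two rows of $\mathcal U_\alpha$ contain the factor $\kappa_\alpha=O(\sqrt m)$. Up to signs, the last row of $\mathcal U_\alpha$ is $s_\alpha(0,y_\alpha,q_\alpha)$. This is $O(m)$, since $s_{10}$, $s_{01}$, $y_{11}$ and $q_{11}$ are $O(m)$.

By Lemma \ref{lem:elementary}(i) and (ii), $|s_\alpha|\le1-m_\alpha/3$ for all $\alpha$. Moreover,
\begin{equation}\label{eq:diag}
\sum_\alpha s_\alpha^2\kappa_\alpha^2\le1-\frac m3,\qquad\sum_\alpha s_\alpha^2q_\alpha^2\le1-\frac m3 .
\end{equation}
Indeed, the first sum is at most $\max_\alpha s_\alpha^2$. The second is at most $\max\{s_0^2,s_{11}^2\}+\max\{s_{10}^2,s_{01}^2\}$. This is at most $\frac29$ if $s_0\le\frac13$, and at most $(1-2m)^2+m^2\le1-m$ otherwise.

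We now change variables to $(w,\varepsilon d,\varepsilon^2\zeta)$, where $\varepsilon$ is a small absolute constant. This multiplies every off-diagonal entry by $\varepsilon$ or $\varepsilon^2$. Let $|\cdot|$ be the $L^2$ norm in the new variables, and take adjoints with respect to it. Let $[f]$ be the norm of $f$ after each Fourier coefficient is multiplied by the square root of $m$ at its frequency. We claim that, with absolute constants $c,C>0$,
\begin{align}
|\cS f|^2&\le|f|^2-c[f]^2, & |\mathcal U^*g|^2&\le|g|^2-c[g]^2,\label{eq:diss}\\
|\Pi f|^2&\le|f|^2+C[f]^2, & \big|((\cS-\mathcal U\Pi)f,g)\big|&\le C[f][g].\label{eq:cons}
\end{align}

The block $\cS_\alpha$ has norm at most $1-m_\alpha/3+3\varepsilon m_\alpha$, which gives the first inequality. By \eqref{eq:orders} and \eqref{eq:diag},
\[
\sum_\alpha\mathcal U_\alpha^*\mathcal U_\alpha\le\Big(1-\frac m3+C\varepsilon m\Big)I,\qquad
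\sum_\alpha m_\alpha\,\mathcal U_\alpha^*\mathcal U_\alpha\le CmI .
\]
For small $\varepsilon$ and $c$, we obtain $\sum_\alpha(1-cm_\alpha)^{-1}\mathcal U_\alpha^*\mathcal U_\alpha\le I$. So the column with blocks $(1-cm_\alpha)^{-1/2}\mathcal U_\alpha$ is a contraction, and so is its adjoint. This is the second inequality. For \eqref{eq:cons}, note that $m_\alpha\ge\frac12$ when $\alpha\ne0$. By \eqref{eq:orders}, on each family
\[
|\Pi f|\le(1+Cm)|f_0|+C\sqrt m\sum_{\alpha\ne0}|f_\alpha|,
\]
and the $(\alpha,\alpha')$ block of $\cS-\mathcal U\Pi$ is $O(\sqrt{m_\alpha m_{\alpha'}})$. Both inequalities in \eqref{eq:cons} follow.

Given $f^J$ and $g^J$ on the finest level, define $f^{k-1}=\Pi\cS^Kf^k$ and $g^{k-1}=\mathcal U^*g^k$. Since $\cS$ is a contraction at each frequency, $[\cS^jf]$ is nonincreasing in $j$. Hence \eqref{eq:diss} and \eqref{eq:cons} give
\[
(cK-C)[\cS^Kf^k]^2\le|f^k|^2-|f^{k-1}|^2,\qquad c[g^k]^2\le|g^k|^2-|g^{k-1}|^2 .
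\]
We expand the recursion \eqref{eq:cycle}, apply the Cauchy-Schwarz inequality, and sum these telescoping bounds. For $K$ larger than an absolute constant,
\[
\big|(E_J^{(K)}f^J,g^J)\big|=\Big|\sum_{k=1}^J\big((\cS-\mathcal U\Pi)\cS^Kf^k,g^k\big)\Big|\le CK^{-1/2}|f^J|\,|g^J| .
\]
The norms $|\cdot|$ and $\|\cdot\|_*$ are equivalent with absolute constants, so the lemma follows.
\end{proof}

\begin{definition}\label{def:Vl}
The cycle $\mathrm V_\ell$ is the $Q$-DR V-cycle with one post-sweep on each level $k\ge1$, no pre-sweeps on the $\ell$ finest levels, and $K_0$ pre-sweeps on the remaining levels $k\ge1$.
\end{definition}

This cycle costs $O(4^{-\ell}N)$ operations more than the V$(0,1)$-cycle.

\begin{theorem}\label{thm:norm}
Let $\ell\ge1$ and $0<\delta\le\frac12$, and let $E$ be the error-propagation operator of $\mathrm V_\ell$, with periodic or free-slip conditions. There is a norm $\tn\cdot$ for which $\tn E\le\frac13+\delta$. It is equivalent to $\|\cdot\|_*$, with constants depending only on $\ell$ and $\delta$.
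\end{theorem}

\begin{proof}
We may assume $\ell\le J$. On level $J-\ell$, the cycle has norm at most $\frac13$ by Lemma \ref{lem:many}, and so do its diagonal blocks. Lemma \ref{lem:balance}(a), with $\nu=1$, provides multipliers $G_w$, $G_d$, $G_\zeta$ that reduce the norms of the diagonal blocks of $E$ to at most $\frac13+\frac\delta2$. The symbols of $\cS$, $P$ and $\Pi$ are bounded, so the off-diagonal blocks of $E$ are bounded in terms of $\ell$. It suffices to take
\[
\tn x^2=\|G_ww\|^2+\varepsilon^2\|G_dd\|^2+\varepsilon^4\|G_\zeta\zeta\|^2,
\]
with $\varepsilon=\varepsilon(\ell,\delta)$ sufficiently small.
\end{proof}

\section{No-slip boundary conditions}\label{sec:noslip}

Let $\Omega$ be a fixed union of cells of one of the grids, and let $J$ be at least the index of that grid. Examples are the square itself, an L-shaped domain, and a channel with rectangular obstacles. In this section, $\cL$ is the free-slip operator on the whole square. Constants may depend on $\Omega$ and $n_0$, but not on $J$.

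\subsection{Walls as forces}

We give the cells inside and outside $\Omega$ two different colors. A \emph{region} is a maximal edge-connected set of cells of one color. An interior edge of the grid is a \emph{wall edge} if its two cells have different colors. Otherwise, it takes the color of its cells.

We use the usual no-slip MAC scheme on each region. Normal velocities on the boundary vanish. A value of the five-point stencil that lies outside the closed region is replaced by minus the central value. The data are $b=(\boldsymbol f,g)$, where $g$ has zero mean on each region. The regions are decoupled, and we may take $b=0$ outside $\Omega$.

Define $\Gamma=(\Gamma_{\rm n},\Gamma_{\rm t})$, acting on the velocity part of $x$, by the following rows:
\begin{itemize}
\item $\Gamma_{\rm n}$ has the row $u_e/h$ for each wall edge $e$;
\item $\Gamma_{\rm t}$ has the row $(u_e+u_{e'})/h$ for each pair of adjacent collinear edges of opposite colors;
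\item $\Gamma_{\rm t}$ has the row $\sqrt2\,u_e/h$ for each colored interior edge $e$ that ends on the boundary of the square.
\end{itemize}
There are $O(n)$ rows. Since $(u_e-u_{e'})^2+(u_e+u_{e'})^2=2u_e^2+2u_{e'}^2$, adding $\Gamma_{\rm t}^*\Gamma_{\rm t}$ to $A$ replaces each coupling across a wall by the reflection rule on both sides. It also changes the free-slip rule on the boundary of the square to the no-slip rule. Thus $x$ solves the no-slip problems if and only if, for some $\lambda=(\lambda_{\rm n},\lambda_{\rm t})$,
\begin{equation}\label{eq:walls}
\cL x+\Gamma^*\lambda=b,\qquad\Gamma x-W\lambda=0,\qquad\text{where } W\lambda=(0,\lambda_{\rm t}).
\end{equation}

The pressure is determined only up to a constant on each region, and we fix these constants as follows. Let $\mathcal C$ be the space of zero-mean functions that are constant on each region. A nonzero $\chi\in\mathcal C$ has a nonzero distributional gradient. Hence there is a fixed space $\mathcal Z$ of smooth, compactly supported vector fields on the square, with $\dim\mathcal Z=\dim\mathcal C$, such that
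\begin{equation}\label{eq:gauge}
\|\chi\|\le C\sup_{0\ne V\in\mathcal Z}\frac{\int\chi\,\nabla\cdot V}{\|\nabla V\|},\qquad 0\neq\chi\in\mathcal C .
\end{equation}
Let $I_hV$ consist of the edge averages of the normal component of $V$. We seek $\lambda$ in
\[
\cM=\{\lambda:\ (\lambda,\Gamma I_hV)=0\ \text{for all }V\in\mathcal Z\}.
\]
Let $\bar\Gamma$ and $\bar W$ denote $\Gamma$ and $W$ followed by the orthogonal projection onto $\cM$. On $\cM$, define $H=\cL^{-1}\Gamma^*$ and the capacitance operator $\Lambda=\bar W+\bar\Gamma H$. We write $\|\lambda\|_\Lambda^2=(\Lambda\lambda,\lambda)$, and similarly for $\Lambda^{-1}$.

\begin{lemma}\label{lem:cap}
The operator $\Lambda$ is symmetric, and its spectrum lies in $[C^{-1},Cn\log n]$. For all $\lambda\in\cM$ and all $x$,
\begin{equation}\label{eq:trace}
\|H\lambda\|_*\le C\|\lambda\|_\Lambda,\qquad\|\bar\Gamma x\|_{\Lambda^{-1}}\le C\|x\|_* .
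\end{equation}
System \eqref{eq:walls} has exactly one solution $(x_\star,\lambda_\star)$ with $\lambda_\star\in\cM$.
\end{lemma}

\begin{proof}
Symmetry follows from that of $\cL$. Let $(\bu,p)=H\lambda$. Then
\begin{equation}\label{eq:force}
A\bu+B^*p=\Gamma^*\lambda,\qquad B\bu=0,\qquad\|\lambda\|_\Lambda^2=\|\lambda_{\rm t}\|^2+\|\bu\|_A^2 .
\end{equation}
Write $p=p_0+\chi$, where $\chi\in\mathcal C$ and $p_0$ has zero mean on each region.

The interior of each region is a fixed connected union of finitely many open rectangles. By Bogovskii's theorem \cite[Section III.3]{Galdi}, there is a field $V$, belonging to $H_0^1$ on each region, with $-\nabla\cdot V=p_0$ and $\|\nabla V\|\le C\|p_0\|$. Then $\bv=I_hV$ satisfies $\Gamma_{\rm n}\bv=0$ and $B\bv=p_0$. The scaled trace and Poincar\'e inequalities on neighboring cells give $\|\bv\|_A+\|\Gamma_{\rm t}\bv\|\le C\|\nabla V\|$. This is the standard stability argument for the MAC scheme \cite{GHL}. Testing \eqref{eq:force} with $\bv$, we find
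\[
\|p_0\|^2=(\lambda_{\rm t},\Gamma_{\rm t}\bv)-(A\bu,\bv)\le C\|\lambda\|_\Lambda\|p_0\| .
\]
Next we test with $\bv=I_hV$ for $V\in\mathcal Z$. Since $\lambda\in\cM$,
\[
\int\chi\,\nabla\cdot V=-(\chi,B\bv)=(A\bu,\bv)+(p_0,B\bv)\le C\|\lambda\|_\Lambda\|\nabla V\| .
\]
With \eqref{eq:gauge}, this proves the first bound in \eqref{eq:trace}.

On the wall edges, $\lambda_{\rm n}=h(A\bu+B^*p)$. The inverse inequality gives $\|\lambda_{\rm n}\|\le C\|H\lambda\|_*$, and hence $\|\lambda\|\le C\|\lambda\|_\Lambda$. For the upper spectral bound, the Cauchy-Schwarz inequality applied to the Fourier series gives $\max|\bu|^2\le C\log n\,\|\bu\|_A^2$. Therefore $\|\Gamma\bu\|^2\le Cn\log n\,\|\bu\|_A^2$. Since $\|\bu\|_A^2=(\lambda,\Gamma\bu)$, we obtain $\|\lambda\|_\Lambda^2\le Cn\log n\,\|\lambda\|^2$. The second bound in \eqref{eq:trace} follows by duality from
\[
(\Gamma x,\lambda)=(x,\cL H\lambda)\le C\|x\|_*\|\lambda\|_\Lambda .
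\]

Since $\Lambda$ is invertible, there is exactly one pair with $\lambda\in\cM$, $\cL x+\Gamma^*\lambda=b$ and $\bar\Gamma x=\bar W\lambda$. It remains to remove the projection. For $\chi\in\mathcal C$, the gradient $B^*\chi$ is supported on wall edges. So $B^*\chi=\Gamma^*\lambda_\chi$ for a unique $\lambda_\chi$ with $W\lambda_\chi=0$. These vectors form a space $\mathcal N$ of dimension $\dim\mathcal C$, on which $W+\Gamma\cL^{-1}\Gamma^*$ vanishes. Thus $\mathcal N\cap\cM=\{0\}$, and $\mathcal N\oplus\cM$ is the whole multiplier space by a dimension count. Finally,
\[
(\Gamma x-W\lambda,\lambda_\chi)=(g,\chi)=0 .
\]
So $\Gamma x-W\lambda$ is orthogonal to both $\mathcal N$ and $\cM$, and it vanishes.
\end{proof}

\subsection{The cycle with a boundary correction}

Let $\cB=(I-E)\cL^{-1}$ be the result of one $\mathrm V_\ell$-cycle with zero initial guess. Let $\cB_K=(I-E^{(K)})\cL^{-1}$ be the same for the V$(K,1)$-cycle. We apply $\cB_K$ only to forces of the form $\Gamma^*\mu$. Put $\eta=K^{-1/2}$.

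Let $\widehat\Lambda$ be the symmetric part of $\bar W+\bar\Gamma\cB_K\Gamma^*=\Lambda-\bar\Gamma E^{(K)}H$ on $\cM$. By Lemmas \ref{lem:many} and \ref{lem:cap},
\[
(1-C\eta)\Lambda\le\widehat\Lambda\le(1+C\eta)\Lambda .
\]
For large $K$, the condition number of $\widehat\Lambda$ is therefore $O(n\log n)$. Chebyshev iteration provides a polynomial $\Theta$ in $\widehat\Lambda$, of degree $O(\sqrt{n\log n}\,\log K)$, such that the spectrum of $\Theta\widehat\Lambda$ lies in $[1-\eta,1+\eta]$. It follows that
\begin{equation}\label{eq:Theta}
(1-C\eta)\Lambda^{-1}\le\Theta\le(1+C\eta)\Lambda^{-1}.
\end{equation}
Given $(x,\lambda)$ with $\lambda\in\cM$, one step of the method is
\begin{equation}\label{eq:method}
\begin{aligned}
r&=b-\Gamma^*\lambda-\cL x, &\qquad \mu&=\Theta\big(\bar\Gamma(x+\cB r)-\bar W\lambda\big),\\
x^+&=x+\cB r-\cB_K\Gamma^*\mu, & \lambda^+&=\lambda+\mu .
\end{aligned}
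\end{equation}
As shown below, this step needs only one descent and one ascent through the full grids.

\begin{theorem}\label{thm:noslip}
Let $\Omega$ be a fixed union of grid cells, and let $0<\delta\le\frac12$. There are $\ell$, $K$ and $C$, independent of $J$, such that the iterates of \eqref{eq:method} converge to the solution of the no-slip MAC problem with
\[
\|x_\star-x^j\|_*+\|\lambda_\star-\lambda^j\|_\Lambda\le C\Big(\frac13+\delta\Big)^j\big(\|x_\star-x^0\|_*+\|\lambda_\star-\lambda^0\|_\Lambda\big),\qquad j\ge0 .
\]
Each step costs at most $\delta N+CN^{3/4}(\log N)^{3/2}$ arithmetic operations more than one $Q$-DR V$(0,1)$-cycle on the square.
\end{theorem}

\begin{proof}
Choose $\ell$ so that the pre-sweeps in $\mathrm V_\ell$, and the associated residual updates, cost at most $\delta N$ operations. Let $\tn\cdot$ be the norm of Theorem \ref{thm:norm} with $\tn E\le\frac13+\frac\delta2$.

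{\bf Convergence}: We describe the state by the two defects
\[
e=\cL^{-1}(b-\Gamma^*\lambda)-x,\qquad\tau=\bar\Gamma x-\bar W\lambda .
\]
Substitution in \eqref{eq:walls} shows that
\[
\lambda_\star-\lambda=\Lambda^{-1}(\tau+\bar\Gamma e),\qquad x_\star-x=e-H(\lambda_\star-\lambda).
\]
By \eqref{eq:trace}, the error in the theorem is equivalent to $\mathcal E=\tn e+\|\tau\|_{\Lambda^{-1}}$, uniformly in $J$.

We have $r=\cL e$. With $\tau'=\tau+\bar\Gamma(I-E)e$, the step \eqref{eq:method} becomes
\[
\mu=\Theta\tau',\qquad e^+=Ee-E^{(K)}H\mu,\qquad\tau^+=(I-\Lambda\Theta)\tau'+\bar\Gamma E^{(K)}H\mu .
\]
In the following bounds, $C$ does not depend on $K$ or $J$. By \eqref{eq:trace}, $\|\tau'\|_{\Lambda^{-1}}\le C\mathcal E$. By \eqref{eq:Theta},
\[
\|\mu\|_\Lambda\le C\mathcal E,\qquad\|(I-\Lambda\Theta)\tau'\|_{\Lambda^{-1}}\le C\eta\,\mathcal E .
\]
By Lemma \ref{lem:many} and \eqref{eq:trace},
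\[
\tn{E^{(K)}H\mu}+\|\bar\Gamma E^{(K)}H\mu\|_{\Lambda^{-1}}\le C\eta\,\mathcal E .
\]
Altogether, $\mathcal E^+\le(\frac13+\frac\delta2+C\eta)\,\mathcal E$. We fix $K$ so large that $C\eta\le\frac\delta2$.

{\bf Cost}: The descending half of either cycle produces a right-hand side $r_k$ and a pre-smoothed iterate $x_k'$ on each level. The ascending half solves $\cL_0x_0=r_0$, and then obtains $x_k$ by one sweep for $\cL_kx_k=r_k$, starting from $x_k'+Px_{k-1}$. The ascending half is thus \emph{the same linear map} of the data $(r_k,x_k')_k$ for $\cB$ and for $\cB_K$.

Call the edges that occur in $\Gamma$ marked. There are $O(n)$ of them. The sweeps and transfers have stencils of bounded radius, and the mesh sizes grow geometrically. This has two consequences.
\begin{enumerate}
\item To evaluate $\Gamma x_J$ in an ascent, we need $x_k$ only within distance $O(h_k)$ of the marked edges. This restricted ascent costs $O(nJ)$ operations.
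\item In the descent of $\cB_K\Gamma^*\mu$, both $r_k$ and $x_k'$ are supported within distance $O(Kh_k)$ of the marked edges. This set has $O(K^2n)$ points on each level, so the descent costs $O(K^3nJ)$ operations.
\end{enumerate}
The projection onto $\cM$ costs $O(n)$ operations, because $\cM$ has fixed codimension. Since $K$ is fixed and $J=O(\log n)$, the operator $\bar\Gamma\cB_K\Gamma^*$ can be applied in $O(n\log n)$ operations. The same holds for its adjoint, by transposing the sparse operations and reversing their order. Hence applying $\Theta$ costs $O((n\log n)^{3/2})$ operations.

A step is now carried out as follows. Compute $r$ and perform the descent of $\cB r$. Obtain $\Gamma\cB r$ by a restricted ascent, and compute $\mu$. Perform the descent of $\cB_K\Gamma^*\mu$, and subtract its data from the stored data. A single full ascent then gives $\cB r-\cB_K\Gamma^*\mu$. The work in excess of a V$(0,1)$-cycle is at most $\delta N+O((n\log n)^{3/2})$, and $N=n^2$.
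\end{proof}

\begin{remark}
The classical capacitance matrix method \cite{BDGG} calls a fast direct solver on the enclosing rectangle twice, once for the data and once for the boundary force. In \eqref{eq:method}, the two computations share one ascent with one sweep per level. This depends on Lemma \ref{lem:elementary}(iii). The 6-point interpolation of a smooth shear flow has a relative error of order one in the energy norm. That error is concentrated near the frequencies $(\pi,0)$ and $(0,\pi)$, where $s$ vanishes, so one mass-based sweep removes it to leading order.
\end{remark}

\subsection{Summary of convergence factors and costs}

Table \ref{tab:summary} collects the results for $Q$-DR. The work is measured against a cycle on the enclosing square, including the cells outside $\Omega$. We have not optimized $\ell$, $K$ or $C$, so the cost bound in Theorem \ref{thm:noslip} is informative only for large $N$.

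\begin{table}[ht]
\caption{Proved convergence factors for $Q$-DR, whose smoothing factor is $\frac13$}\label{tab:summary}
\centering
\medskip
\begin{tabular}{l|l|l|l}
\hline
Boundary conditions & Cycle & Result & Work beyond V$(0,1)$\\
\hline
periodic, free-slip & V$(0,1)$ & $\rho=\frac13$ for all $J$ & none\\
periodic, free-slip & $\mathrm V_\ell$ & reduction $C(\frac13+\delta)^j$ & $O(4^{-\ell}N)$\\
no-slip on $\Omega$ & \eqref{eq:method} & reduction $C(\frac13+\delta)^j$ & $\delta N+o(N)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We have shown that the smoothing factor $\frac13$ found in \cite{He} is the convergence factor of an actual multigrid solver for the two-dimensional MAC Stokes equations. With 6-point interpolation and 12-point restriction, the one-sweep V-cycle has spectral radius exactly $\frac13$ under periodic or free-slip conditions, for any number of levels. Under no-slip conditions on a fixed polygon made of grid cells, the rate $\frac13+\delta$ holds with a mesh-independent constant. On fine grids, the work is arbitrarily close to that of one such cycle on the enclosing square.

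Several questions remain. Our mesh-independent norm bound uses extra sweeps on coarse grids, and we have not determined whether they can be omitted. It would also be useful to extend the analysis to the 6-point restriction, to curved boundaries and to three dimensions.

\end{document}
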